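# LOGNORMAL STOCHASTIC GALERKIN SADDLE POINT SYSTEMS CAN ENCODE ARBITRARY LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Galerkin mixed finite element discretizations of lognormal diffusion problems lead to saddle point systems whose standard preconditioners deteriorate as the polynomial degree $d$ grows. We show that removing this deterioration, in the worst case over media and right-hand sides, is equivalent to a general problem of numerical linear algebra.

Consider four facies, arranged arbitrarily on a uniform mesh in two or three dimensions, whose permeabilities are independent and identically distributed lognormal variables of any fixed positive variance. Use polynomials of total degree $d$ and $N_x$ spatial unknowns. For every $\beta\ge1$, the Galerkin systems can be solved in $N_x^\beta$ arithmetic operations, up to logarithms and powers of $d$, if and only if all nonsingular systems with nearest-neighbour coupling on a grid can be solved with exponent $\beta$ and polylogarithmic dependence on the condition number. An optimal solver would therefore solve polynomially conditioned dense systems of order $n$ in about $n^2$ operations (two dimensions), and such systems with $m$ nonzeros in about $m^{3/2}$ operations (three dimensions). The latter implication also holds for every fixed continuous nonconstant covariance of finite rank, provided the mean may vary from cell to cell. In contrast, each sample of the four-facies problem can be solved in nearly linear time.

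**Key words.** saddle point matrices, preconditioning, stochastic Galerkin finite element method, lognormal random field, computational complexity, Szegő extremal problem

**AMS subject classifications.** 35R60, 65F08, 65N22, 65N30, 68Q25

## 1. Introduction

This paper concerns the cost of solving linear systems with coefficient matrix

$$
\widehat C=\begin{bmatrix}\widehat A&\widehat B^\top\\ \widehat B&0\end{bmatrix},\qquad 
\widehat A=\sum_{\alpha}G_\alpha\otimes A_\alpha,\qquad \widehat B=I\otimes B, \tag{1.1}
$$

arising from stochastic Galerkin (SG) mixed approximation of Darcy flow. The right Kronecker factors are finite element matrices. The left factors act on polynomials of degree $d$ in $M$ random variables.

For uniformly positive coefficients that are linear in bounded random variables, mean-based preconditioners are effective [8]. Powell and Ullmann [16] treated lognormal coefficients. Their Kronecker product preconditioners improve considerably on mean-based ones, but are not robust with respect to $d$ or the variance. They argued that SG methods can compete with sampling on such problems only if robust preconditioners are found. Hierarchical and truncation preconditioners have since been developed for the primal problem [6], [18]. For Stokes flow, Müller, Ullmann and Lang [14] report knowing no practical preconditioner that removes the dependence on $d$.

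Deterministic scalar diffusion is better understood. On uniform meshes it reduces to graph Laplacians, which can be solved in nearly linear time whatever their weights [11], [19]. Kyng and Zhang [12] showed that this is unlikely to extend to certain vector-valued problems: two-commodity Laplacians and truss matrices are as hard as general linear systems. Related results hold for simplicial complexes [7] and Maxwell's equations [1]. These results do not apply directly to (1.1). Here the physical problem is scalar and isotropic, every realization is easy, and the coupling between unknowns is dictated by Hermite polynomials.

We prove that the Galerkin projection itself creates the difficulty. Our results are as follows.

* For media made of four independent, identically distributed lognormal facies of any fixed positive variance, with total degree polynomials, the Galerkin systems have the same complexity exponent as arbitrary nonsingular grid systems (Theorem 6.3). That class contains, for example, the usual discretizations of Helmholtz and elasticity problems in arbitrary media on uniform grids.
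* In two dimensions, a mesh-optimal preconditioner for these media that is robust in $d$ would solve polynomially conditioned dense systems in almost quadratic time. Even growth like $\exp(o(\sqrt d))$ would suffice (Corollary 6.5).
* In three dimensions, an optimal solver would solve polynomially conditioned systems with $m$ nonzeros in about $m^{3/2}$ operations. This holds for four facies. It also holds for any prescribed continuous nonconstant covariance of finite rank with a heterogeneous mean, using total degree or tensor product polynomials (Theorem 6.6).

These are worst-case reductions in exact arithmetic, not unconditional lower bounds. They use random source terms, and media whose facies or mean vary on the scale of the mesh.

The new ingredient is an extremal property of Gaussian polynomial spaces. Among polynomials with a prescribed leading term, one can be found that is small for any two of three lognormal weights. Every polynomial is exponentially larger for at least one of the three. This gap forces the Galerkin flux to behave like a two-commodity flow. The idea of encoding linear equations in such flows is from [12].

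**1.1. Outline.** Section 2 describes the model problems. Section 3 gives basic properties of the Galerkin equations and defines the cost model. The extremal property is proved in Section 4. In Section 5 we represent linear systems by flows on a mesh, and Section 6 contains the main theorems.

## 2. Stochastic diffusion problem

Let $D=(0,1)^\nu$ with $\nu\in\{2,3\}$. Let $\xi$ be a vector of $M$ independent standard Gaussian variables, and write $\langle\cdot\rangle$ for expectation. We consider

$$
T^{-1}q+\nabla u=0,\quad \nabla\cdot q=f\quad\text{in }D,\qquad u=0\quad\text{on }\partial D,
$$

where $T^{-1}(x,\xi)=\exp(\mu(x)+g(x)\cdot\xi)$.

**2.1. Mixed formulation.** Divide $D$ into cubes of side $h$, called *cells*, and divide each cell in the standard way into two triangles or six tetrahedra. Let $V_h$ be the lowest-order Raviart–Thomas space and $W_h$ the piecewise constants. Their combined dimension is $N_x\simeq h^{-\nu}$.

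For $d\ge1$, let $S_d$ be the polynomials in $\xi$ of total degree at most $d$, and $S_d^\otimes$ those of degree at most $d$ in each variable. With $S$ one of these spaces, the Galerkin solution $(q,u)\in(V_h\times W_h)\otimes S$ satisfies

$$
\langle (T^{-1}q,r)\rangle-\langle(u,\nabla\cdot r)\rangle=0,\qquad 
\langle(\nabla\cdot q,v)\rangle=\langle(f,v)\rangle \tag{2.1}
$$

for all $(r,v)$ in the same space. If $f\in W_h\otimes S$, then

$$
q\ \text{ minimizes }\ \langle(T^{-1}q,q)\rangle\ \text{ over }V_h\otimes S\ \text{ subject to }\ \nabla\cdot q=f. \tag{2.2}
$$

**2.2. Lognormal coefficients.** We study two families.

*Model A (four facies).* Fix $\sigma>0$ and let $\xi=(\xi_0,\xi_1,\xi_2,\xi_3)$. Each cell $Q$ has a label $c(Q)\in\{0,1,2,3\}$, and
$$T^{-1}=\exp(\sigma\xi_{c(Q)})\quad\text{on }Q.$$
We take $S=S_d$. As in [16], the Gaussian field has constant mean and variance. Its Karhunen–Loève expansion has at most four terms.

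*Model B (prescribed covariance).* Let $\nu=3$. Fix $M\ge1$ and a continuous nonconstant function $g:\overline D\to\mathbb R^M$. The mean $\mu$ is an arbitrary function that is constant on cells. We take $S=S_d$ or $S=S_d^\otimes$.

Constants, including those in $O(\cdot)$, may depend on $\nu$ and $\sigma$ in Model A and on $g$ in Model B. They do not depend on $h$, $d$, the labels or $\mu$.

## 3. Stochastic Galerkin equations

For $S$ we use products of the orthonormal Hermite polynomials $\psi_k$. For $V_h$ we use fields with unit flux through a single element face, and for $W_h$ indicator functions of elements. Then (2.1) has the matrix (1.1), and $B$ has entries $0,\pm1$. For polynomials we write $\|p\|^2=\langle|p|^2\rangle$. Norms of vectors and matrices are Euclidean.

**Lemma 3.1.** *If $p$ has total degree at most $k$ and $a\in\mathbb R^M$, then*

$$
\langle e^{a\cdot\xi}|p|^2\rangle=e^{|a|^2/2}\|p(\cdot+a)\|^2,\qquad 
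e^{-|a|\sqrt k}\|p\|\le\|p(\cdot+a)\|\le e^{|a|\sqrt k}\|p\|.
$$

*Proof.* The identity follows by completing the square. By rotation invariance and $\psi_j'=\sqrt j\,\psi_{j-1}$, the operator $a\cdot\nabla$ has norm at most $|a|\sqrt k$ on $S_k$. Translation by $\pm a$ is $\exp(\pm a\cdot\nabla)$. □

Thus the eigenvalues of $h^{\nu-2}\widehat A$ lie between $\exp(\pm C(\sqrt d+\|\mu\|_\infty))$. The singular values of $B$ lie between $h/C$ and $C$. The eigenvalue bounds for saddle point matrices in [17] give

$$
\log\|\widehat C^{\pm1}\|\le C\big(\sqrt d+\|\mu\|_\infty+\log(1/h)\big). \tag{3.1}
$$

**3.1. Computational aspects.** We count operations on real numbers, including comparisons, square roots and exponentials. Randomized algorithms are charged their expected cost. To *solve* $Kx=b$ to tolerance $\epsilon\in(0,\frac12]$ means to find $x$ with $\|Kx-b\|\le\epsilon\|b\|$. We scale general matrices so that

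$$
\|K\|\le1,\qquad \|K^{-1}\|\le\kappa, \tag{3.2}
$$

where $\kappa\ge2$ is given.

**Definition 3.2.** *A solver for Model A or B has exponent $\beta$ if it solves every system with matrix $\widehat C$, for every right-hand side, in*
$$N_x^\beta\,\big(d+\|\mu\|_\infty+\log(N_x/\epsilon)\big)^{O(1)}$$
*operations.*

Since $M$ is fixed, $\dim S=d^{O(1)}$. So $\beta=1$ is a generous notion of an optimal solver.

**Definition 3.3.** *A matrix is local, of side $n$ and width $r$, if its rows and columns are assigned to sites of $\{1,\dots,n\}^\nu$ so that:*

* *each site has at most $r$ rows and at most $r$ columns;*
* *an entry is zero unless the sites of its row and column differ by at most one in each coordinate.*

*A solver for local systems has exponent $\beta$ if it solves every such system satisfying (3.2) in $n^{\nu\beta}(r+\log(n\kappa/\epsilon))^{O(1)}$ operations.*

No symmetry, definiteness or smoothness is assumed in this definition.

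**3.2. Comparison with sampling.** For one realization of Model A, the flux mass matrix is spectrally equivalent to its diagonal $D_0$, uniformly in the coefficient. The matrix $BD_0^{-1}B^\top$ is a graph Laplacian with one vertex grounded. By [11], a spectrally equivalent sparse factorization of it can be computed in $N_x\log^{O(1)}N_x$ operations. Block-diagonally preconditioned MINRES then solves each sample in nearly linear time, for every arrangement of the facies.

The same construction gives the mean-based preconditioner for $\widehat C$. By Lemma 3.1 and [16, Lemma 4.10], the preconditioned eigenvalues have moduli between constant multiples of $e^{\pm2\sigma\sqrt d}$. The resulting cost for Model A is

$$
N_x\,e^{4\sigma\sqrt d}\,\big(d+\log(N_x/\epsilon)\big)^{O(1)}. \tag{3.3}
$$

The question is whether the exponential factor can be removed.

## 4. Polynomial codes

**4.1. An extremal problem.** Let $Z$ be a standard complex Gaussian variable, so that the monomials $e_k(Z)=Z^k/\sqrt{k!}$ are orthonormal. For $j$ in a finite set $\mathcal J$, let $s_j\in\mathbb C$ and $\mu_j\in\mathbb R$. Define

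$$
w_j(z)=\exp\big(\mu_j+2\operatorname{Re}(\bar s_jz)\big),\qquad 
I_{\mathcal J}(t)=\frac1{2\pi}\int_0^{2\pi}\max_{j\in\mathcal J}\log w_j(te^{i\vartheta})\,d\vartheta .
$$

Completing the square gives

$$
\langle w_j|F|^2\rangle=e^{\mu_j+|s_j|^2}\langle|F(Z+s_j)|^2\rangle. \tag{4.1}
$$

The next lemma adapts Szegő's solution of the extremal problem on the circle [20].

**Lemma 4.1.** *Let $k\ge1$.*

*(a) There is a polynomial $F(z)=e_k(z)+\text{lower terms}$ such that, for all $j\in\mathcal J$,*
$$\langle w_j|F|^2\rangle\le\exp\big(|s_j|^2+I_{\mathcal J}(\sqrt k)\big).$$

*(b) If $F$ is a polynomial in $z,\bar z$ of total degree at most $k$ whose $z^k$ term is $c\,e_k(z)$, then*
$$\sum_{j\in\mathcal J}\langle w_j|F|^2\rangle\ge|c|^2\exp\big(I_{\mathcal J}(\sqrt k)\big).$$

*Proof.* (a) Put $\mathcal D=k^{-1/2}\,d/dz$. Then $\mathcal D^ie_k$ is $e_{k-i}$ times a number in $[0,1]$ for $i\le k$, and is zero for $i>k$. Hence, if $\Psi(\zeta)=\sum c_i\zeta^i$ is bounded and analytic in the unit disc,

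$$
\langle|\Psi(\mathcal D)e_k|^2\rangle\le\sum|c_i|^2\le\sup|\Psi|^2. \tag{4.2}
$$

Let $\Phi$ be the outer function with $\Phi(0)>0$ and
$$|\Phi(\zeta)|^{-2}=\max_jw_j(\sqrt k\,\bar\zeta)\qquad\text{for }|\zeta|=1.$$
The mean value property of $\log|\Phi|$ gives $\Phi(0)^{-2}=\exp I_{\mathcal J}(\sqrt k)$. Set $F=\Phi(\mathcal D)e_k/\Phi(0)$. By Taylor's formula,

$$
F(\cdot+s_j)=\Psi_j(\mathcal D)e_k/\Phi(0),\qquad \Psi_j(\zeta)=e^{\sqrt k\,s_j\zeta}\,\Phi(\zeta).
$$

Since $|\Psi_j|^2\le e^{-\mu_j}$, the claim follows from (4.1) and (4.2).

(b) Fix $t>0$. The function $\zeta\mapsto\zeta^kF(t/\zeta,t\zeta)$ is a polynomial with value $ct^k/\sqrt{k!}$ at zero. Its log-modulus is subharmonic, so the mean of $\log|F|^2$ on $|z|=t$ is at least $\log(|c|^2t^{2k}/k!)$. By the arithmetic–geometric mean inequality, the mean of $\sum_jw_j|F|^2$ on that circle is at least
$$|c|^2\,\frac{t^{2k}}{k!}\,\exp I_{\mathcal J}(t).$$

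As $|Z|^2$ is exponentially distributed, the sum in (b) is at least $|c|^2\langle\exp I_{\mathcal J}(\sqrt U)\rangle$, where $U$ has density $u^ke^{-u}/k!$. The function $I_{\mathcal J}$ is convex and even, hence nondecreasing for $t\ge0$. By log-convexity of the Gamma function,
$$\langle\sqrt U\rangle=\Gamma(k+\tfrac32)/\Gamma(k+1)\ge\sqrt k.$$
Jensen's inequality completes the proof. □

**4.2. Codes and types.** Let $Y=\{y\in\mathbb R^3:y_1+y_2+y_3=0\}$, and put

$$
Y_0=Y,\qquad Y_j=\{y\in Y:y_j=0\}\quad(j=1,2,3),\qquad Y_\infty=\{0\}.
$$

The three lines $Y_j$ are spanned by $\tau_1=(0,1,-1)$, $\tau_2=(-1,0,1)$ and $\tau_3=(1,-1,0)$. Up to scaling, the only relation between these vectors is $\tau_1+\tau_2+\tau_3=0$.

**Definition 4.2.** *A $\delta$-code on $S$ consists of linear maps $E:Y\to S$ and $L:S\to Y$ with $|LEy-y|\le\delta|y|$, together with a scale $\lambda>0$. A norm $\|\cdot\|_*$ on $S$ has type $j\in\{0,1,2,3,\infty\}$ for this code if*

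$$
\lambda\|Ey\|_*\le\delta|y|\quad(y\in Y_j),\qquad 
\operatorname{dist}(Lp,Y_j)\le\lambda\|p\|_*\quad(p\in S). \tag{4.3}
$$

In a material of type $j$, encoded fluxes from $Y_j$ carry little energy. Conversely, every flux of small energy decodes to a point near $Y_j$. No invariant subspace or spectral gap is required.

**Lemma 4.3.** *Let $H\notin S$, and let $\|\cdot\|_0,\dots,\|\cdot\|_3$ be inner product norms on $\mathbb RH+S$. For $l=1,2,3$ put*

$$
\alpha_*^2=\min_{P\in H+S}\sum_{j=1}^3\|P\|_j^2,\qquad 
\alpha_l^2=\min_{P\in H+S}\ \sum_{0\le j\le3,\ j\ne l}\|P\|_j^2 .
$$

*If $4\alpha_l\le\delta\alpha_*$ for all $l$, there is a $\delta$-code on $S$ for which $\|\cdot\|_j$ has type $j$, for $j=0,\dots,3$.*

*Proof.* Let $P_*$ and $P_l$ be the minimizers, and put $\ell_j(p)=(p,P_*)_j/\alpha_*^2$ for $j=1,2,3$. By the normal equations, $\ell_1+\ell_2+\ell_3$ is zero on $S$ and equals one on $H+S$. Also $|\ell_j(p)|\le\|p\|_j/\alpha_*$. Define

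$$
Lp=(\ell_1(p),\ell_2(p),\ell_3(p)),\qquad Ey=\sum_{l=1}^3y_lP_l,\qquad\lambda=2/\alpha_*.
$$

Then $L$ maps $S$ into $Y$. Also $E$ maps $Y$ into $S$, because the $H$ components cancel.

For $j\ne l$ we have $|\ell_j(P_l)|\le\delta/4$, and hence $|\ell_l(P_l)-1|\le\delta/2$. The matrix $[\ell_j(P_l)]-I$ therefore has absolute row and column sums at most $\delta$, so its norm is at most $\delta$.

If $y\in Y_j$, only polynomials $P_l$ with $l\ne j$ occur in $Ey$. Thus $\|Ey\|_j\le\sqrt3\,|y|\,\delta\alpha_*/4$, which gives the first inequality in (4.3). The second is trivial for $j=0$. For $j=1,2,3$ it follows from $\operatorname{dist}(Lp,Y_j)=\sqrt{3/2}\,|\ell_j(p)|$. □

**4.3. Four facies.**

**Theorem 4.4.** *In Model A there is a $\delta$-code on $S_d$, with*
$$\delta=14\exp\big(\sigma^2/4-\sigma\sqrt d/8\big),$$
*for which $\|p\|_j=\langle e^{\sigma\xi_j}p^2\rangle^{1/2}$ has type $j$, for $j=0,\dots,3$.*

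*Proof.* Let $k=d+1$ and $\varrho=e^{2\pi i/3}$, and put

$$
Z=\frac1{\sqrt3}\sum_{j=1}^3\varrho^j\xi_j,\qquad \eta=\frac1{\sqrt3}\sum_{j=1}^3\xi_j .
$$

Then $Z$ is a standard complex Gaussian, and $Z,\eta,\xi_0$ are independent. Take all $\mu_j=0$, $s_0=0$, and $s_j=\sigma\varrho^j/\sqrt3$ for $j=1,2,3$. A direct calculation gives

$$
e^{\sigma\xi_j}=e^{\sigma\eta/\sqrt3}\,w_j(Z),\qquad j=1,2,3 .
$$

The integral of the support function of a planar convex set is its perimeter (Cauchy's formula). Hence $I_{\mathcal J}(t)$ is $t/\pi$ times the perimeter of the convex hull of $\{s_j:j\in\mathcal J\}$. For $\mathcal J=\{1,2,3\}$ this perimeter is $3\sigma$. For $\mathcal J=\{0,1,2,3\}\setminus\{l\}$ with $l\geq1$, it is $(1+2/\sqrt3)\sigma$.

Let $H=\operatorname{Re}e_k(Z)$. For fixed $\eta$ and $\xi_0$, every $P\in H+S_d$ satisfies the hypothesis of Lemma 4.1(b) with $c=\frac12$. Since $\langle e^{\sigma\eta/\sqrt3}\rangle\ge1$,

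$$
\alpha_*^2\ge\tfrac14\exp\big(3\sigma\sqrt k/\pi\big).
$$

For the upper bound, take $F$ from Lemma 4.1(a) with $\mathcal J=\{0,1,2,3\}\setminus\{l\}$. Then $\operatorname{Re}F(Z)\in H+S_d$. Using $\langle e^{\sigma\eta/\sqrt3}\rangle=e^{\sigma^2/6}$, $|s_j|^2\le\sigma^2/3$ and $\langle e^{\sigma\xi_0}\rangle=e^{\sigma^2/2}$, we obtain

$$
\alpha_l^2\le3\exp\big(\sigma^2/2+(1+2/\sqrt3)\,\sigma\sqrt k/\pi\big).
$$

Since $4\sqrt{12}<14$ and $(1-1/\sqrt3)/\pi>1/8$, Lemma 4.3 applies. □

**4.4. Prescribed covariance.**

**Theorem 4.5.** *In Model B there are constants $c,C>0$ and open cubes $\Omega_1,\Omega_2,\Omega_3\subset D$ with the following property. Put $\Omega_0=\Omega_\infty=D$. For every $d$ there are a $\delta$-code on $S$, with $\delta=Ce^{-c\sqrt d}$, and numbers $|\bar\mu_j|\le C\sqrt d$ such that*
$$\big\langle\exp(\bar\mu_j+g(x)\cdot\xi)\,p^2\big\rangle^{1/2}$$
*has type $j$ for all $x\in\Omega_j$ and all $j\in\{0,1,2,3,\infty\}$.*

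*Proof.* After renumbering the variables, $g_1$ is nonconstant. Its range on $D$ contains some interval $[s-\sigma,s+\sigma]$ with $\sigma>0$.

*One variable.* Let $\mathbb P_d$ denote the polynomials of degree at most $d$ in $\xi_1$. With $k=d+1$, take

$$
(s_0,s_1,s_2,s_3)=(s,\ s+\sigma,\ s-\sigma,\ s),\qquad 
(\mu_0,\mu_1,\mu_2,\mu_3)=(0,0,0,\sigma\sqrt k).
$$

Put $\|p\|_j^2=\langle e^{\mu_j+s_j\xi_1}|p|^2\rangle$. The Bargmann map $\mathcal B:\psi_i\mapsto e_i$ [5] is an isometry. It commutes with differentiation, and hence with translation. Lemma 3.1 and (4.1) give

$$
\|p\|_j^2=e^{-s_j^2/2}\langle w_j|\mathcal Bp|^2\rangle .
$$

On $|z|=\sqrt k$, the four functions $\log w_j$ share the term $2s\sqrt k\cos\vartheta$, which has mean zero. Their remaining parts are $2\sigma\sqrt k$ times $0$, $\cos\vartheta$, $-\cos\vartheta$ and $\frac12$. So $I_{\mathcal J}(\sqrt k)/(2\sigma\sqrt k)$ equals

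$$
\begin{aligned}
&\sqrt3/\pi+1/6>0.717&&\text{for }\mathcal J=\{1,2,3\},\\
&2/\pi<0.637&&\text{for }\mathcal J=\{0,1,2\},\\
&\sqrt3/(2\pi)+1/3<0.637&&\text{for }\mathcal J=\{0,1,3\}\text{ or }\{0,2,3\}.
\end{aligned}
$$

Take $H=\psi_k$. Bound $\alpha_*$ by Lemma 4.1(b), and $\alpha_l$ by testing with $\operatorname{Re}\mathcal B^{-1}F$, where $F$ is from Lemma 4.1(a). Lemma 4.3 gives a code on $\mathbb P_d$ with $\delta=Ce^{-0.08\sigma\sqrt d}$.

*Extension to $S$.* Conditional expectation $\Pi$ given $\xi_1$ maps $S$ onto $\mathbb P_d$. Replace $L$ by $L\Pi$. Write $g=(g_1,g')$. By the conditional Cauchy–Schwarz inequality,

$$
\langle e^{g\cdot\xi}p^2\rangle\ge e^{-|g'|^2/2}\langle e^{g_1\xi_1}(\Pi p)^2\rangle\qquad(p\in S).
$$

For $p\in\mathbb P_d$, the left side equals $e^{|g'|^2/2}\langle e^{g_1\xi_1}p^2\rangle$.

For $j=1,2,3$, put $\bar\mu_j=\mu_j$ and choose a cube $\Omega_j$ on which $|g_1-s_j|\le\sigma/50$. By Lemma 3.1, replacing $s_j$ by $g_1(x)$ changes the norm on $\mathbb P_d$ by a factor at most $Ce^{\sigma\sqrt d/50}$. Multiply $\lambda$ by such a factor and $\delta$ by its square. Then (4.3) holds on $\Omega_j$, with $\delta=Ce^{-0.04\sigma\sqrt d}$.

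Finally, $Y_1\cap Y_2=\{0\}$ gives $|L\Pi p|\le C\lambda(\|\Pi p\|_1+\|\Pi p\|_2)$. For $x\in D$, the norms $\|\cdot\|_j$ and $\langle e^{g_1(x)\xi_1}p^2\rangle^{1/2}$ on $\mathbb P_d$ agree up to factors $e^{C\sqrt d}$. Thus $\bar\mu_0=-C'\sqrt d$ gives type $0$, and $\bar\mu_\infty=C'\sqrt d$ gives type $\infty$, for a large enough constant $C'$. □

**Remark 4.6.** Both codes are computed from four least squares problems, in $d^{O(1)}$ operations. Inequalities (4.3) for types $0,1,2$, together with Lemma 3.1, give $\|E\|\,\|L\|\le e^{C\sqrt d}$ with respect to the unweighted norm on $S$.

## 5. Flow networks

We now translate linear systems into labellings of cells.

**Definition 5.1.** *Let $K$ and $K'$ be real matrices, not necessarily square. We say that $K'$ simulates $K$ with loss $\Gamma$ if there are linear maps $J$ and $X$ such that:*

*(i) for every $x$ there is $x'$ with $K'x'=JKx$ and $\|x'\|\le\Gamma\|x\|$;*

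*(ii) $\|KXx'-b\|\le\Gamma\|K'x'-Jb\|$ for all $x'$ and $b$.*

Simulations compose, and their losses multiply. All constructions below are explicit, and $J$ and $X$ only copy entries, up to fixed factors.

**5.1. Circuits.** Call a matrix *simple* if its entries lie in $\{0,\pm1,\pm2\}$.

**Lemma 5.2.** *Let $\|K\|\le1$, let $K$ have at most $z$ nonzeros in each row and column, and let $\ell\ge1$. There is a matrix $\widetilde K$ with $\|K-\widetilde K\|\le z2^{-\ell}$ that is simulated with loss $2z\ell$ by a simple matrix $K'$.*

*If $K$ is local of width $r$, then $K'$ is local of the same side and width $(\ell+1)r$. If $K$ has $m$ nonzeros and no zero column, then $K'$ has $O(m\ell)$ nonzeros.*

*Proof.* Truncate the binary expansions of the entries to obtain $\widetilde K=\sum_{i=0}^\ell2^{-i}K_i$. Each $K_i$ has entries $0,\pm1$ and norm at most $z$. Let $K'$ represent the equations

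$$
\sum_{i=0}^\ell K_ix_i=b,\qquad x_{i-1}-2x_i=0\quad(1\le i\le\ell).
$$

For (i), take $x_i=2^{-i}x$. For (ii), let $X$ select $x_0$. If the total residual has norm $\rho$, induction gives $\|x_i-2^{-i}x_0\|\le\rho$. Hence $\|\widetilde Kx_0-b\|\le(1+z\ell)\rho$. □

A *circuit* is a linear system on a graph of degree at most four. Each edge (*wire*) carries one unknown. Each vertex (*gate*) carries at most two simple equations in the incident unknowns. A *lattice circuit of side $n$* is a circuit on a subgraph of the grid $\{1,\dots,n\}^\nu$.

**Lemma 5.3.** *(a) A simple matrix with $m$ nonzeros and no zero row or column is simulated by a circuit with $O(m)$ gates, with loss $O(m^{C})$.*

*(b) A simple local matrix of side $n$ and width $r$ is simulated by a lattice circuit of side $O(nr)$, with loss $O(r^{C})$.*

*Proof.* Represent each unknown by a tree of wires whose gates require equal values. Represent each equation by a path of wires carrying a partial sum. Its first gate requires the value $0$, and its last gate requires the value $b_i$. Call these trees and paths *tracks*.

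Where the track of equation $i$ crosses that of unknown $j$, the gate passes $x_j$ on and adds $K_{ij}x_j$ to the partial sum. Other interior gates pass values on unchanged. Let $X$ read one wire of each unknown's track.

Suppose that the relevant tracks cross exactly once whenever $K_{ij}\neq0$. Exact values give (i), and summing residuals along tracks gives (ii). If every track has at most $t$ gates, the linear maps involved have entries of size $t^{O(1)}$, and $t^{O(1)}$ nonzeros per row and column. So the loss is $t^{O(1)}$. For (a), use one crossing for each nonzero entry.

For (b) with $\nu=2$, give each site a box of side $9r+2$, and surround the boxes by a layer of empty ones.

* An equation at $(i,j)$ runs in the first coordinate direction through the boxes $(i-1,j),(i,j),(i+1,j)$. Its offset within the boxes encodes its index at the site and $i\bmod3$.
* An unknown at $(i,j)$ runs in the second direction through $(i,j-1),(i,j),(i,j+1)$. Its offset encodes its index and $j\bmod3$.

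Offsets avoid the edges of boxes. Parallel tracks are then disjoint, and an equation crosses each unknown at the same or a neighbouring site exactly once.

For $\nu=3$, draw these tracks in the middle plane of each layer of boxes. An unknown in layer $k$ has a track in each of the layers $k-1,k,k+1$, at an offset that also encodes $k\bmod3$. Join the initial points of these three tracks by a segment in the third direction. In both dimensions $t=O(r)$. □

**5.2. Networks.** A *network* is a graph whose edges have labels in $\{0,1,2,3\}$. A *flow* assigns to each oriented edge of label $j$ a vector in $Y_j$, which changes sign with the orientation. The matrix of the network maps a flow to its net outflows at the vertices. Lattice networks are defined like lattice circuits.

**Lemma 5.4.** *A circuit with $m$ gates is simulated, with bounded loss, by a network with $O(m)$ vertices, degree at most three, and labels $1,2,3$. A lattice circuit of side $n$ is simulated, with bounded loss, by a lattice network of side $O(n)$ with labels $1,2,3$.*

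*Proof.* Read labels modulo three. For each gate and each incident wire, take a cycle $v_1,\dots,v_{30}$. Give the edge $v_iv_{i+1}$ label $i$, and attach to $v_i$ a half-edge, or *spoke*, of label $i+1$.

The three labels at $v_i$ are distinct. Zero net outflow therefore means that the three outflows are the same multiple of $\tau_1,\tau_2,\tau_3$. This multiple changes sign from $v_i$ to $v_{i+1}$. So the conserved flows on the cycle and its spokes are parametrized by one real number $x$. Five spokes have outflow $x\tau_1$, and five have outflow $-x\tau_1$.

For each equation $\sum_ac_ax_a=b$ of the gate, take a vertex with prescribed outflow $b\tau_1$. Join to it $|c_a|$ spokes of label $1$ from the cycle of $x_a$, with signs chosen so that its net outflow is $(\sum_ac_ax_a)\tau_1$. Split this vertex into a path of label $1$ to make all degrees at most three.

For each wire, join a spoke with outflow $x\tau_1$ at one end gate to a spoke with outflow $-x\tau_1$ at the other. The map $X$ reads the flow on this edge. At most five spokes of any cycle have now been used.

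To close the unused spokes, take a second copy of the whole graph, with all prescribed outflows negated, and join each unused spoke to its twin. Exact values in the first copy and their negatives in the second give (i).

For (ii), consider the part of the network belonging to one gate. The residual of the gate and the residual of this part are both linear in the flow and in $b$. The first vanishes whenever the second does, so it is bounded by a constant multiple of the second. There are only finitely many kinds of gate, so the constant is uniform. Squaring and summing over gates proves (ii).

For a lattice circuit, draw each gate's part in a box, with the two edges representing each wire leaving through prescribed points on the appropriate face. In three dimensions the edges can be drawn as disjoint lattice paths. In two dimensions we allow transversal crossings and treat them as follows.

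* If the crossing edges have different labels $i,j$, make the crossing a vertex. Since $Y_i\cap Y_j=\{0\}$, the conserved flows are unchanged.
* If the labels agree, first replace a short piece of one edge by two parallel edges with the other two labels. Since $\tau_1+\tau_2+\tau_3=0$, this does not change the flows on the remaining edges. The new crossings have different labels.

Subdividing edges does not change the conserved flows either. As there are finitely many kinds of gate, one box size suffices, and the preceding argument again bounds the loss. □

The next lemma is a version of the classical routing of graphs in three dimensions [10].

**Lemma 5.5.** *Fix open cubes $\Omega_1,\Omega_2,\Omega_3\subset(0,1)^3$. A network with $m$ edges, labels $1,2,3$ and degrees between one and three is simulated, with loss $O(m^C)$, by a lattice network of side $n=O(\sqrt m)$. The edges of label $j\ge1$ in this network lie in $n\Omega_j$.*

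*Proof.* Represent an edge of label $j$ by a straight lattice path of that label from $(2a,2b,z_j)$ to $(2a+2,2b,z_j)$. Call its ends *terminals*. Pack these paths into three horizontal squares of side $O(\sqrt m)$ inside the sets $n\Omega_j$, so that no two terminals lie on the same vertical line. This is possible when $n$ is a sufficiently large multiple of $\sqrt m$.

Each original vertex has at most three terminals. Say that two vertices conflict if they have terminals with the same first coordinate or the same second coordinate. A vertex conflicts with $O(\sqrt m)$ others. Greedy colouring assigns to each vertex one of $O(\sqrt m)$ disjoint pairs of layers $(z,z+1)$, avoiding the heights $z_j$, so that conflicting vertices get different pairs. These pairs fit in the lattice for large $n/\sqrt m$.

For a vertex whose terminals lie over $(2a_i,2b_i)$, take

* the vertical lines through its terminals;
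* in layer $z$, the lines with second coordinate $2b_i+1$;
* in layer $z+1$, the line with first coordinate $2a_1+1$.

Unit edges join these lines into a connected set. Vertical lines have two even horizontal coordinates, whereas each horizontal line has a fixed odd one. By this and the absence of conflicts, the sets of different vertices are disjoint.

Give a spanning tree of each set the label $0$, and place the vertex's prescribed outflow at one of its points. Any balanced set of sources can be routed along a tree, which gives (i). Summing residuals over each tree gives (ii). The trees have $O(n)$ edges, so the loss is polynomial in $m$. □

**5.3. Cell patterns.** Let the cells have labels $c(Q)\in\{0,1,2,3,\infty\}$. A *cell flow* $\phi$ assigns to each oriented cell face $F$ a vector $\phi_F$ that lies in $Y_{c(Q)}$ for every cell $Q$ containing $F$. Let $\mathcal N$ be the matrix mapping a cell flow to its net outflows from the cells.

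**Lemma 5.6.** *A lattice network of side $n$ is simulated with loss $3$ by the matrix $\mathcal N$ of a labelling with $1/h=3n+2$. The labelling can be chosen in either of the following ways.*

*(a) If the network has no edge of label $0$, only the labels $0,1,2,3$ are used.*

*(b) For any network, a label $j\in\{1,2,3\}$ occurs only along edges of label $j$.*

*Proof.* Index the cells by $\{1,\dots,3n+2\}^\nu$. Cells with all indices divisible by three are *junctions*. They represent lattice points and receive label $0$.

Cells with exactly one index not divisible by three are *pipes*. They form pairs, each joining two junctions or a junction and $\partial D$. A pair representing an edge receives the label of that edge. In every other pair, the two cells receive the labels $1$ and $2$ in case (a), and $\infty$ in case (b).

Each remaining cell shares a face with no junction and with at most two pipes. In case (a), give it a label in $\{1,2,3\}$ different from the labels of those pipes. In case (b), give it the label $\infty$.

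Every cell flow now vanishes on the lateral faces of pipes, and on the middle face of every pair that represents no edge. For (i), send each edge's flow through the three faces along its pair. For (ii), let $X$ read the middle faces. The residual at a network vertex is then the sum of the residuals in its junction and the at most six adjacent pipes. These groups of cells are disjoint, so the loss is at most $\sqrt7$. □

## 6. Reductions to the Galerkin system

Given a labelling, choose $T$ as in Model A. Alternatively, in Model B, put $\mu=\bar\mu_{c(Q)}$ on $Q$ and require $Q\subset\Omega_{c(Q)}$. In both cases Section 4 provides a $\delta$-code for which the norm $\langle T^{-1}(x,\cdot)p^2\rangle^{1/2}$ has type $c(Q)$ at every $x\in Q$.

**Lemma 6.1.** *Let $b=\mathcal N\phi^*$ for some cell flow $\phi^*$. Given $b$, one solve with $\widehat C$ and $N_xd^{O(1)}$ further operations produce a cell flow $\phi$ with*

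$$
\|\mathcal N\phi-b\|\le C\delta\|\phi^*\|.
$$

*A tolerance $\epsilon'$ with $\log(1/\epsilon')=O(\sqrt d+\log(1/h))$ suffices for the solve.*

*Proof.* Take $f=E(b_Q)/|Q|$ on each cell $Q$. First let $q$ be the exact Galerkin flux.

*Upper bound for the energy.* For each cell face $F$, choose $\chi_F\in V_h$ with unit flux through $F$, no flux through other cell faces, and constant divergence on each cell. We may take $\chi_F$ supported in the cells containing $F$, with $\|\chi_F\|_{L^2}^2\le Ch^{2-\nu}$.

The field $q^*=\sum_F\chi_F\,E\phi_F^*$ has divergence $f$. Since $\phi_F^*\in Y_{c(Q)}$ for each face $F$ of $Q$, the first inequality in (4.3) and the minimization property (2.2) give

$$
\lambda^2\langle(T^{-1}q,q)\rangle\le\lambda^2\langle(T^{-1}q^*,q^*)\rangle\le Ch^{2-\nu}\delta^2\|\phi^*\|^2. \tag{6.1}
$$

*Decoding.* Put $\widetilde\phi_F=L\int_Fq\cdot n_F$, where $n_F$ is the unit normal. The net outflow of $\widetilde\phi$ from $Q$ is $LEb_Q$. These outflows differ from $b$ by at most $\delta\|b\|\le C\delta\|\phi^*\|$.

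Every $r\in V_h$ satisfies the inverse inequality
$$\Big|\int_Fr\cdot n_F\Big|^2\le Ch^{\nu-2}\|r\|_{L^2(Q)}^2\qquad(F\subset\partial Q).$$
Apply it to the components of $Lq$ orthogonal to $Y_{c(Q)}$. The second inequality in (4.3), used pointwise, and (6.1) then give

$$
\sum_Q\sum_{F\subset\partial Q}\operatorname{dist}(\widetilde\phi_F,Y_{c(Q)})^2\le Ch^{\nu-2}\lambda^2\langle(T^{-1}q,q)\rangle\le C\delta^2\|\phi^*\|^2 .
$$

Let $\phi_F$ be the orthogonal projection of $\widetilde\phi_F$ onto the intersection of the spaces $Y_{c(Q)}$ of the cells containing $F$. For our five subspaces,
$$\operatorname{dist}(y,Y_i\cap Y_j)\le C\big(\operatorname{dist}(y,Y_i)+\operatorname{dist}(y,Y_j)\big).$$
Hence $\|\phi-\widetilde\phi\|\le C\delta\|\phi^*\|$, which proves the estimate.

*Inexact solves.* Solving to tolerance $\epsilon'$ changes $\phi$ by at most $C\epsilon'\|L\|\,\|\widehat C^{-1}\|\,\|E\|\,\|b\|$. By (3.1) and Remark 4.6, this is at most $\delta\|b\|$ for a tolerance of the stated size. □

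**6.1. Equivalence with local systems.**

**Theorem 6.2.** *Fix $\sigma>0$ and $\nu\in\{2,3\}$. Let $K$ be a local matrix of side $n$ and width $r$ satisfying (3.2), and put $R=r\log_2(2r\kappa)$. One can construct an instance $\widehat C$ of Model A with*

$$
1/h=O(nR),\qquad \sigma\sqrt d\le8\log\kappa+O(\log R), \tag{6.2}
$$

*such that any system $Kx=b$ is solved to tolerance $\epsilon$ by $\lceil\log_2(1/\epsilon)\rceil$ solves with $\widehat C$. Each solve has tolerance $(nR\kappa)^{-O(1)}$. The construction, and the additional work per solve, cost $N_xd^{O(1)}$ operations.*

*Proof.* Apply Lemma 5.2 with $z=3^\nu r$ and the least $\ell$ for which $z2^{-\ell}\le1/(8\kappa)$. Then $\|\widetilde K^{-1}\|\le\frac87\kappa$. Lemmas 5.3(b), 5.4 and 5.6(a) give a labelling with $1/h=O(nR)$ whose matrix $\mathcal N$ simulates $\widetilde K$ with loss $\Gamma=R^{O(1)}$.

Given $b$, apply property (i) to $\widetilde K^{-1}b$. This shows that $Jb=\mathcal N\phi^*$ for some $\phi^*$ with $\|\phi^*\|\le\frac87\Gamma\kappa\|b\|$. Compute $\phi$ by Lemma 6.1 and set $x=X\phi$. By (ii),

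$$
\|\widetilde Kx-b\|\le C\delta\,\Gamma^2\kappa\,\|b\|.
$$

By Theorem 4.4, a degree satisfying (6.2) makes the right side at most $\frac18\|b\|$. Then $\|x\|\le\frac97\kappa\|b\|$, and so

$$
\|Kx-b\|\le\big(\tfrac18+\tfrac9{56}\big)\|b\|<\tfrac12\|b\|.
$$

Repeating the procedure on the residual at least halves it at each step. □

**Theorem 6.3.** *Let $\sigma>0$, $\nu\in\{2,3\}$ and $\beta\ge1$. Model A has a solver of exponent $\beta$ if and only if local systems in dimension $\nu$ have a solver of exponent $\beta$.*

*Proof.* A solver for Model A gives one for local systems by Theorem 6.2. Conversely, $\widehat C$ is local, of side $1/h$ and width $O(d^4)$. Lemma 3.1 allows it to be assembled in $N_xd^{O(1)}$ operations. By (3.1), it can be scaled to satisfy (3.2) with $\log\kappa=O(\sqrt d+\log(1/h))$. □

In particular, the attainable exponents do not depend on $\sigma$. A small variance gives no asymptotic advantage.

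**Remark 6.4.** Polynomial approximation in Gaussian variables typically has error bounds of the form $e^{-c\sqrt d}$ [2]. Balancing this against the spatial error leads to $d\simeq\log^2(1/h)$. The degree in (6.2) depends on $\kappa$ and $r$, but not on $n$. So a solver that is optimal only for $d\le a\log^2(1/h)$, with any fixed $a>0$, would still solve in nearly linear time all local systems of bounded width with $\kappa\le n^c$, for each fixed $c<\sigma\sqrt a/8$.

**6.2. Dense systems.**

**Corollary 6.5.** *Consider Model A with $\nu=2$ and any fixed $\sigma>0$.*

*(a) A solver of exponent $\beta\geq1$ solves every $n\times n$ system satisfying (3.2) in $n^{2\beta}\log^{O(1)}(n\kappa/\epsilon)$ operations.*

*(b) Suppose that, for every $\eta>0$, the matrices $\widehat C$ have symmetric positive definite preconditioners $\widehat P$ such that:*

* *setting up and applying $\widehat P^{-1}$ costs $O(N_x^{1+\eta}e^{\eta\sqrt d})$ operations;*
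* *the ratio of the extreme eigenvalue moduli of $\widehat P^{-1}\widehat C$ is $O(N_x^{\eta}e^{\eta\sqrt d})$;*
* *$\log\operatorname{cond}\widehat P\le(d+\log N_x)^{O(1)}$.*

*Then every $n\times n$ system with $\kappa$ and $1/\epsilon$ polynomial in $n$ can be solved in $O(n^{2+\eta})$ operations, for every $\eta>0$.*

*Proof.* An $n\times n$ matrix is local of side $1$ and width $n$. Theorem 6.2 gives $N_x=O(n^2\log^2(n\kappa))$ and $\sqrt d=O(\log(n\kappa))$, which proves (a).

In (b) we have $e^{\sqrt d}=n^{O(1)}$. The number of MINRES iterations needed for tolerance $\epsilon'$ is at most a constant times the eigenvalue ratio times $\log(\operatorname{cond}\widehat P/\epsilon')$. A product with $\widehat C$ costs $N_xd^{O(1)}$ operations. The total cost is $O(n^{2+C\eta})$, with $C$ independent of $\eta$. □

Thus, unless dense systems can be solved in almost quadratic time, the exponential growth in $\sqrt d$ in (3.3) cannot be avoided by any mesh-optimal method. Only the constant in the exponent can be improved.

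Direct methods are constrained in the same way. Let $\omega$ be the exponent of matrix multiplication, for which the bound $\omega\le9/4$ was recently announced [15]. In two dimensions, nested dissection with fast matrix multiplication [13], applied to the normal equations, attains every exponent $\beta>\omega/2$. By (a), any $\beta<\omega/2$ would solve polynomially conditioned dense systems faster than matrix multiplication. Conditional evidence against this is given in [4].

**6.3. Sparse systems and arbitrary covariance.**

**Theorem 6.6.** *Let $\nu=3$. Consider either Model A with any fixed $\sigma>0$, or Model B with any fixed continuous nonconstant $g$ and either polynomial space. A solver of exponent $\beta\ge1$ for this model solves every system with $m$ nonzeros satisfying (3.2) in*

$$
m^{3\beta/2}\log^{O(1)}(m\kappa/\epsilon)
$$

*operations. It is called only with $d=O(\log^2(m\kappa))$ and $\|\mu\|_\infty=O(\log(m\kappa))$.*

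*Proof.* Apply Lemma 5.2 with $z=m$ and $\ell=O(\log(m\kappa))$, chosen so that $\|K-\widetilde K\|\le1/(8\kappa)$. Lemmas 5.3(a), 5.4 and 5.5 simulate $\widetilde K$ by a lattice network of side $O(\sqrt{m\ell})$, with loss $(m\ell)^{O(1)}$.

For Model B, use in Lemma 5.5 cubes compactly contained in those of Theorem 4.5, and then apply Lemma 5.6(b). If the side is large enough, every cell of label $j$ lies in $\Omega_j$.

For Model A, use any cubes in Lemma 5.5. In the basis $\tau_1,\tau_2$ of $Y$ and the bases $\tau_j$ of $Y_j$, the matrix of the lattice network is simple and local, of bounded width. Apply Lemmas 5.3(b), 5.4 and 5.6(a) to it.

In both cases $N_x=O((m\ell)^{3/2})$ and the total loss is $\Gamma=(m\ell)^{O(1)}$. The construction, including the greedy colouring, costs $O((m\ell)^{3/2})$ operations. Theorem 4.4 or 4.5 makes $\delta\Gamma^2\kappa$ smaller than any given constant with $\sqrt d=O(\log(m\kappa))$. The refinement argument of Theorem 6.2 completes the proof. □

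For comparison, conjugate gradients on the normal equations needs $O(m^2)$ exact operations. This bound was recently matched in bit complexity, up to logarithms, for polynomially conditioned systems [9]. We know of no algorithm approaching $m^{3/2}$. The same exponent $3/2$ arises in the reduction to Maxwell's equations in [1].

**Remark 6.7.** In Model A, replacing $S_d$ by the larger space $S_d^\otimes$ makes the four Gram matrices commute. The system then decouples into $(d+1)^4$ deterministic problems, as in [3], and each can be solved in nearly linear time. So the difficulty in Model A comes from the total degree truncation. Theorem 6.6 shows that tensor product spaces are not a general remedy. Indeed, Model B allows $M=1$, where the two spaces coincide.

## 7. Conclusions

We have shown that, for four lognormal facies of any fixed positive variance and total degree polynomials, solving the SG saddle point systems is equivalent in the worst case to solving arbitrary linear systems on a grid. A mesh-optimal preconditioner that is robust in $d$ for all such media would give almost quadratic algorithms for polynomially conditioned dense systems. Every sample of the same problem can be solved in nearly linear time. In three dimensions, the reduction from sparse systems holds for every continuous nonconstant covariance of finite rank once the mean is heterogeneous.

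The results do not exclude robust preconditioners when both the mean and the covariance are smooth on a fixed length scale. They also do not cover solvers designed only for deterministic source terms, or discretizations other than the exact Galerkin projection. Unless general linear systems are much easier than is currently known, an optimal method must use some restriction of this kind. Finally, two facies can be decoupled by simultaneous diagonalization, while four suffice for our reduction. The case of three remains open.
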